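# Exactly unbiased standardization in stepped wedge cluster randomized trials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-robust standardization gives consistent estimators of individual-average and cluster-average treatment effects in stepped wedge cluster randomized trials (SW-CRTs) with informative sizes. With few clusters, however, it is biased, and it can be much less precise than a mixed model. We develop a finite-sample theory for estimators that are unbiased over the randomization, whatever the potential outcomes. First, we prove that every such estimator, linear or not, is a standardization estimator whose working model is refitted with two clusters partly masked. Up to relabeling, stepped wedge designs are the only longitudinal designs with this property. Second, for any linear mixed working model, we find the unbiased estimator with the smallest worst-case mean squared error, and we determine when that error is finite. Third, we bound the cost of this robustness. In a balanced trial with a random cluster intercept and sizes that are constant over time, the large-sample variance for individual-average effects is less than 9/8 of the mixed model variance, for every size distribution and intracluster correlation. No such bound holds for parallel-arm trials or for the existing standardization estimator.

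## 1 Introduction

In an SW-CRT, clusters start an intervention in a random order and outcomes are recorded throughout the rollout. The usual analysis is a linear mixed model (Hussey and Hughes, 2007), which gains precision by comparing each cluster with itself over time. This precision matters because many trials enroll only one or two dozen clusters.

When treatment effects vary with cluster or cluster-period size, different ways of averaging them give different estimands, and a mixed model coefficient need not target any of them (Kahan et al., 2023; Chen and Li, 2025). Fang et al. (2025) organized the choices for SW-CRTs into four horizontal and vertical estimands. They showed that standardizing any working regression model estimates each one consistently.

Their simulations also show two limitations. With ten clusters, the relative bias for the horizontal individual-average effect is about 5% (their Scenario C2). With thirty clusters and noninformative sizes, standardization has a standard deviation of 0.095, against 0.074 for the mixed model being standardized (Scenario C1, model W6). It is natural to ask whether robustness can be made exact, and how much precision it must cost.

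Existing work on precision in SW-CRTs does not answer these questions. Roth and Sant'Anna (2023) optimize a class of linear adjustments for pretreatment outcomes. Wang et al. (2024) and Xia et al. (2025) give large-sample theory for robust analyses that use the within-cluster correlation. Lyu and Wang (2026) combine several working correlations, assuming that cluster-population size does not modify the effect.

The closest finite-sample results concern single-period studies. Hartley and Ross (1954) and Mickey (1959) constructed unbiased ratio and regression estimators in survey sampling. Godambe and Joshi (1965) bounded the model-expected variance of any design-unbiased estimator, although attaining their bound generally requires known regression coefficients. Aronow and Middleton (2013), Middleton and Aronow (2015) and Wu and Gagnon-Bartsch (2018) developed unbiased adjustments for experiments. Spiess (2025) proved a converse for two-arm experiments with fixed arm sizes: every unbiased estimator is a leave-two-out regression adjustment. He also studied the choice of adjustment under a prior. His representation does not cover longitudinal designs, in which different sequences reveal overlapping sets of potential outcomes.

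In this article, we describe all exactly unbiased estimators in an SW-CRT (Theorem 1) and show that the description characterizes the stepped wedge design (Theorem 2). We then derive the optimal unbiased estimator under a linear mixed model with unknown coefficients (Theorem 3). These results hold for any number of clusters. Finally, we compare the optimal estimator with the mixed model in large samples (Theorem 4). All proofs are in the appendices.

## 2 Treatment effect estimands and exact model robustness

### 2.1 Notation and general definition

Consider $I$ clusters and $J\ge3$ periods. Exactly $n_a\ge1$ clusters adopt treatment in period $a\in\{2,\dots,J\}$. The vector $A=(A_1,\dots,A_I)$ of adoption times is uniform on the set $\Omega$ of assignments with these counts, and $\mathbb E_A$ denotes the average over $\Omega$. Write $Z_{ij}=\mathbb I(A_i\le j)$, $I_j=\sum_iZ_{ij}$ and $e_j=I_j/I$. The rollout periods are $j=2,\dots,J-1$.

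As in Fang et al. (2025), there is no interference between clusters, no anticipation and no dependence on exposure time. The cluster-period sizes $N_{ij}$ and the covariates are unaffected by treatment, and we condition on them.

A *cell* is a triple $c=(i,j,z)$. It holds the potential outcomes $y_c$ of the individuals in cluster $i$ and period $j$ under condition $z$, whose mean is $\overline Y_{ij}(z)$. Each $y_c$ ranges over a set with at least two elements, and the full *table* $y$ ranges over the product of these sets. Assignment $A$ reveals the cells $O(A)=\{(i,j,Z_{ij})\}$, and we write $\overline Y_{ij}=\overline Y_{ij}(Z_{ij})$. Cells that no assignment reveals are dropped.

For positive weights $\omega_{ij}$ that sum to one, the estimand is

$$
\tau_\omega(y)=\sum_{i=1}^I\sum_{j=2}^{J-1}\omega_{ij}\{\overline Y_{ij}(1)-\overline Y_{ij}(0)\}. \tag{1}
$$

An estimator is a family of measurable functions $\delta_A(y)$, each depending on $y$ only through the cells in $O(A)$. We call it *unbiased* if

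$$
\mathbb E_A\,\delta_A(y)=\tau_\omega(y)\qquad\text{for every table }y.
$$

This requirement involves no outcome model and allows sizes to be informative in any way.

### 2.2 Choices of weight

The following weights give the trial-specific versions of the four estimands of Fang et al. (2025). Sums over $s$ run over the rollout periods.

| Estimand | $\omega_{ij}$ |
|---|---|
| Horizontal individual-average (h-iATE) | $N_{ij}/\sum_{l,s}N_{ls}$ |
| Horizontal cluster-average (h-cATE) | $N_{ij}/(I\sum_sN_{is})$ |
| Vertical individual-average (v-iATE) | $N_{ij}/\{(J-2)\sum_lN_{lj}\}$ |
| Vertical cluster-average (v-cATE) | $1/\{I(J-2)\}$ |

If clusters are sampled from a super-population, the expectations of the two cluster-average estimands equal their super-population counterparts. The two individual-average estimands converge to theirs.

## 3 Leave-two-out standardization

### 3.1 Constructing the estimator

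Given predictions $\widehat m_{ij}(z)$ of $\overline Y_{ij}(z)$, the augmented estimator is

$$
\widehat\tau=\sum_{i=1}^I\sum_{j=2}^{J-1}\omega_{ij}\left[\widehat m_{ij}(1)-\widehat m_{ij}(0)+\frac{Z_{ij}\{\overline Y_{ij}-\widehat m_{ij}(1)\}}{e_j}-\frac{(1-Z_{ij})\{\overline Y_{ij}-\widehat m_{ij}(0)\}}{1-e_j}\right]. \tag{2}
$$

Zero predictions give the unbiased Horvitz–Thompson estimator $\widehat\tau^{\rm HT}$. The estimator of Fang et al. (2025) is (2) with predictions fitted to all the data and shifted so that the weighted residuals sum to zero in each arm and period. Its bias arises because these predictions depend on the assignment.

For clusters $i,k$ on different sequences, let $A^{ik}$ be the assignment obtained by swapping their sequences. The *masked data* for this pair consist of the unordered pair $\{A,A^{ik}\}$ and the outcomes in $O(A)\cap O(A^{ik})$. Masking hides which of the two clusters adopted first, together with their outcomes in the periods where their treatments differ. Their earlier and later outcomes remain available.

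Let $\widehat m^{ik}$ be predictions computed from the masked data by any method, such as a generalized linear mixed model with estimated variance components. Define

$$
\widehat m_{ij}(z)=\frac{\sum_{k:Z_{kj}\ne Z_{ij}}\widehat m^{ik}_{ij}(z)}{\#\{k:Z_{kj}\ne Z_{ij}\}}. \tag{3}
$$

We call (2) with predictions (3) a *leave-two-out standardization estimator*.

**Theorem 1.** *In any SW-CRT, an estimator of $\tau_\omega$ is unbiased if and only if it is a leave-two-out standardization estimator.*

The proof is in Appendix A. The result includes designs with one cluster per sequence. It is an exact counterpart of the asymptotic representation of regular estimators by augmented weighting (Robins et al., 1994). Once unbiasedness is required, the only remaining choice is the prediction rule.

**Remark 1 (Other causal assumptions).** The proof shows that any two unbiased estimators differ by a sum of terms that change sign under a swap. This step needs only that each cell is revealed by an interval of adoption times. It therefore also holds with exposure-time effects, with anticipation of bounded length, and in staircase designs. The assumptions determine which outcomes survive masking. With unrestricted exposure-time effects, a pair retains only its outcomes from before either cluster adopts.

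### 3.2 Designs for which the representation holds

Now allow any collection of at least two distinct treatment sequences in $\{0,1\}^J$. Each receives a fixed positive number of clusters by complete randomization. Definitions (1)–(3) apply, with sums over the periods in which $0<e_j<1$.

**Theorem 2.** *The following are equivalent.*

1. *Every unbiased estimator is a leave-two-out standardization estimator.*
2. *The sequences can be ordered so that, in each period, the treated sequences form an initial or a final segment.*

The proof is in Appendix B. Condition 2 says that the design becomes a staggered rollout after reordering periods and exchanging treatment labels within periods. Parallel-arm and two-sequence crossover trials are its two-sequence cases. The representation fails, for example, for the four-sequence crossover design $\{00,01,10,11\}$ and for the design $\{100,010,001\}$.

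## 4 The optimal unbiased estimator

### 4.1 Discrete outcomes

A working model can be used to choose among unbiased estimators without affecting their unbiasedness. Theorem 1 reduces this choice to conditions on pairs of assignments.

**Corollary 1.** *Suppose the outcome sets are finite, and let $\Pi$ be any distribution on tables. An unbiased estimator minimizes $\mathbb E_\Pi\mathbb E_A(\delta_A-\tau_\omega)^2$ among unbiased estimators if and only if*

$$
\mathbb E_\Pi\left[\delta_A(y)-\delta_{A^{ik}}(y)\mid y_{O(A)\cap O(A^{ik})}\right]=0
$$

*almost surely, for every assignment and every swap.*

For binary outcomes, $\Pi$ may be a logistic mixed model with a prior on its parameters. The condition says that the change caused by a swap cannot be predicted from the masked data.

### 4.2 Linear mixed models

For real outcomes, the optimum is explicit. Stack the potential outcomes, or their cluster-period means, in a vector $y$, and write $\tau_\omega=w^\top y$. The working model is

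$$
y=X\beta+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\Sigma), \tag{4}
$$

where $\beta$ is unknown, $\Sigma$ is specified and $\varepsilon$ is independent of $A$. Both $X$ and $\Sigma$ may depend on sizes and covariates.

Assume that the submatrix of $\Sigma$ on $O(A)$ is nonsingular for each $A$, and let $W_A$ be its inverse padded with zeros. The full matrix $\Sigma$ may be singular, as it is under additive treatment effects. Assume also that $M_A=X^\top W_AX$ is nonsingular. Define

$$
\widehat\beta=M_A^{-1}X^\top W_Ay,\qquad P_A=W_A-W_AXM_A^{-1}X^\top W_A,
$$

$$
\overline P=\mathbb E_AP_A,\qquad b=w-\mathbb E_A(W_AXM_A^{-1})X^\top w.
$$

The mixed model g-computation estimator $w^\top X\widehat\beta$ has bias $-b^\top y$ over the randomization. For any estimator, let

$$
R(\delta)=\sup_\beta\ \mathbb E(\delta-\tau_\omega)^2,
$$

where the expectation is over both (4) and the randomization.

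**Theorem 3.** *If the equation $\overline P\lambda=b$ has no solution, every unbiased estimator has $R(\delta)=\infty$. If $\lambda$ is a solution, then*

$$
\widehat\tau^*=w^\top X\widehat\beta+\lambda^\top W_A(y-X\widehat\beta) \tag{5}
$$

*is unbiased for every table. Its mean squared error under (4) does not depend on $\beta$ and equals*

$$
R^*=\mathbb E_A(w^\top XM_A^{-1}X^\top w)+\lambda^\top\overline P\lambda-w^\top\Sigma w. \tag{6}
$$

*Every unbiased estimator, linear or not, has $R(\delta)\ge R^*$.*

The proof is in Appendix C. Estimator (5) adds a weighted sum of residuals to the mixed model estimate, and $\lambda$ does not depend on the outcomes. Under additive effects, $w^\top\Sigma w=0$, so $\lambda^\top\overline P\lambda$ is the exact finite-sample cost of model robustness.

**Remark 2 (Computation).** In small trials, the averages defining $\overline P$ and $b$ can be enumerated. Otherwise, replace $\Omega$ by the multiset formed from the observed assignment and independent random draws. Given this multiset, the observed assignment is uniform on it. Estimator (5) is therefore exactly unbiased conditionally on any multiset for which the linear equation is solvable.

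### 4.3 Period-specific means and treatment effects

Let $y_i\in\mathbb R^{2J-2}$ contain the means $\overline Y_{ij}(z)$ of cluster $i$, and let $w_i$ be the corresponding block of $w$. Put $w_+=\sum_iw_i$ and $\overline w=w_+/I$. Consider the working mean model $\mathbb E\,\overline Y_{ij}(z)=\beta_{jz}$.

**Corollary 2.** *For this mean model, an unbiased estimator with finite $R$ exists if and only if both of the following hold:*

- *$n_2\ge2$, or $\omega_{i2}$ is the same for all $i$;*
- *$n_J\ge2$, or $\omega_{i,J-1}$ is the same for all $i$.*

*Suppose $n_2,n_J\ge2$ and the clusters are independent with a common working covariance. Let $W(a)$ be the padded inverse covariance of one cluster on sequence $a$, and put*

$$
M=\sum_an_aW(a),\qquad G=M-\sum_an_aW(a)M^{-1}W(a).
$$

*Then $G$ is nonsingular and*

$$
\widehat\tau^*=w_+^\top\widehat\beta+(I-1)\sum_i(w_i-\overline w)^\top G^{-1}W(A_i)(y_i-\widehat\beta). \tag{7}
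$$

Thus two clusters in each of the first and last sequences suffice for all four estimands, even if every other sequence has one. Under working independence, (7) reduces to the Hartley–Ross estimator within each arm and period.

## 5 The cost of robustness to informative sizes

We now evaluate (6) in the setting most favorable to the mixed model, where sizes are noninformative and the model is correct. Suppose

$$
\overline Y_{ij}(z)=\beta_{jz}+\varepsilon_{ij},\qquad \varepsilon_i\sim\mathcal N_J(0,\Sigma_i)\ \text{independently}. \tag{8}
$$

Let $R^{\rm mix}$ be the mean squared error of $w_+^\top\widehat\beta$. Let $\omega_i$ be the vector of rollout weights of cluster $i$, and put $\omega_+=\sum_i\omega_i$. For rollout periods $j,s$, define

$$
C_{js}=\operatorname{Cov}(Z_{ij},Z_{is}),\qquad (Q_i)_{js}=C_{js}(\Sigma_i^{-1})_{js},
$$

and set

$$
U=\sum_i\omega_i^\top Q_i^{-1}\omega_i,\qquad L=\omega_+^\top\Big(\sum_iQ_i\Big)^{-1}\omega_+.
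$$

**Theorem 4.** *Let $I\to\infty$ with $J$ and the fractions $n_a/I$ fixed. Suppose $I\omega_{ij}$ is uniformly bounded and the eigenvalues of all $\Sigma_i$ lie in a fixed compact subset of $(0,\infty)$. Then*

$$
R^*/R^{\rm mix}=U/L+O(I^{-1/2}).
$$

*The ratio $U/L$ satisfies the following bounds.*

*(a) Suppose all $n_a$ are equal, $\Sigma_i=\sigma_\alpha^2\mathbf 1\mathbf 1^\top+\sigma^2\operatorname{diag}(1/N_{ij})$, and $\omega_{ij}=u_jN_{ij}$, as for the h-iATE and v-iATE. If $N_{ij}=N_i$, then*

$$
\frac UL\le1+\frac{(J-1)^2}{8J(J+1)}<\frac98. \tag{9}
$$

*For each $J$, the first bound is sharp over size distributions, variance components and period weights $u_j$. More generally, suppose $N_{ij}\le\rho J^{-1}\sum_{s=1}^JN_{is}$ for all $i,j$. If $m=1-\rho(J-1)/(2J)$ is positive, then $U/L\le(1+m)^2/(4m)$.*

*(b) For the v-cATE and any allocation, if $\Sigma_0\preceq\Sigma_i\preceq r\Sigma_0$ for all $i$, then $U/L\le(1+r)^2/(4r)$.*

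The proof is in Appendix D. With six periods, (9) limits the increase in variance to 7.5%, however unequal the clusters are. When $N_{ij}=N_i$ and $u_j\propto e_j(1-e_j)$, the bound also holds relative to the conventional constant-effect mixed model.

Part (b) allows any random-effects structure. Take the variance components 0.05, 0.05 and 0.9 and the sizes from 20 to 100 used by Fang et al. (2025), omitting their covariates. Then $r=0.095/0.059$ is admissible, and the increase in variance is below 6%.

Both the design and the estimator are needed for (9). In a parallel-arm trial, the same formula for $U/L$ tends to $1+\mathrm{CV}^2$ as $\sigma_\alpha^2/\sigma^2\to\infty$, where CV is the coefficient of variation of cluster size. That ratio is unbounded.

Under (8), the standardization estimator of Fang et al. (2025) equals their unadjusted estimator, because the working model has no covariates. With a common size $N\to\infty$, its variance retains a positive multiple of $\sigma_\alpha^2$, whereas $L=O(1/N)$. Its variance ratio is therefore also unbounded.

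**Remark 3 (Unknown variance components).** An incorrect working covariance affects the precision of (5) but never its unbiasedness. Appendix D also shows that an exactly unbiased estimator can attain mean squared error $U\{1+o(1)\}$ with estimated variance components.

## 6 Discussion

In an SW-CRT, leave-two-out standardization accounts for every exactly unbiased estimator. Under a linear mixed working model, the best such estimator is a residual correction of the mixed model estimate. In the settings of Theorem 4, most of the precision lost by existing standardization can be recovered while strengthening consistency to exact unbiasedness. Corollary 2 also has a design implication: trials with unequal sizes should place at least two clusters in the first and last sequences.

The results have limits. They concern point estimation on the difference scale, and they do not settle interval estimation with very few clusters, which Fang et al. (2025) raise as an open problem. For individual-average effects, exact unbiasedness refers to the trial-specific estimand (1). Theorem 4 is asymptotic, so (6) should be used to assess a particular small trial. Finally, the 9/8 bound relies on the random-intercept model. Substantial cluster-period random effects can make individual-average estimands more costly.

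## Appendix A. Proof of Theorem 1 and Corollary 1

Write $A\sim A'$ if $A'$ is obtained from $A$ by swapping two clusters on different sequences.

**Unbiasedness.** Put $\widetilde m^{ik}_{lj}=(1-e_j)\widehat m^{ik}_{lj}(1)+e_j\widehat m^{ik}_{lj}(0)$. Substituting (3) into (2) gives

$$
\widehat\tau=\widehat\tau^{\rm HT}-\sum_{i<k}\sum_{j=2}^{J-1}\frac{I\,(Z_{ij}-Z_{kj})}{I_j(I-I_j)}\left(\omega_{ij}\widetilde m^{ik}_{ij}-\omega_{kj}\widetilde m^{ik}_{kj}\right), \tag{10}
$$

where pairs on the same sequence contribute zero. The swap $A\mapsto A^{ik}$ preserves the uniform distribution and the masked data, and it reverses the sign of $Z_{ij}-Z_{kj}$. Each pair therefore contributes zero in expectation.

The converse has three steps.

**Step 1: the assignments revealing given cells are connected.** For a set $S$ of cells, let $\Omega_S=\{A:S\subseteq O(A)\}$. Cell $(i,j,1)$ is revealed when $A_i\le j$, and cell $(i,j,0)$ when $A_i>j$. Hence $\Omega_S$ is defined by restricting each $A_i$ to an interval. Connectivity under interval restrictions is due to Diaconis et al. (2001); we include a proof.

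Take distinct $A,A'\in\Omega_S$, and let $a$ be the first sequence whose members differ. Since the counts agree, there are clusters $i,k$ with

$$
A_i=a<A'_i,\qquad A'_k=a<A_k.
$$

By symmetry, assume $A_k\le A'_i$. Swap $i$ and $k$ in $A$. Cluster $k$ receives $A'_k$, which is allowed. Cluster $i$ receives a value between $A_i$ and $A'_i$, which is also allowed. The new assignment lies in $\Omega_S$ and disagrees with $A'$ in fewer positions. By induction, swaps connect $\Omega_S$.

**Step 2: decomposing an estimator of zero.** Fix a reference table $y^\circ$. For a function $f$ of the table, define its Möbius components

$$
f^S(y)=\sum_{T\subseteq S}(-1)^{|S\setminus T|}f(y_T,y^\circ_{T^c}).
$$

By inclusion–exclusion, $f=\sum_Sf^S$. Each $f^S$ is linear in $f$ and depends only on $y_S$. It vanishes if $S$ contains a cell on which $f$ does not depend, because the terms then cancel in pairs.

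Let $\delta$ be unbiased and put $g=\delta-\widehat\tau^{\rm HT}$, so that $\sum_Ag_A=0$. For each $S$,

$$
g_A^S=0\quad(A\notin\Omega_S),\qquad \sum_{A\in\Omega_S}g_A^S=0.
$$

For each nonempty $\Omega_S$, Step 1 provides a spanning tree whose edges are swaps. For a tree edge $\{A,A'\}$, let $\phi^S_{AA'}$ be the sum of $g_B^S$ over the vertices $B$ on the $A$ side of that edge. Set $\phi^S_{AA'}=0$ for every other swap. Since the total over the tree is zero,

$$
\phi^S_{AA'}=-\phi^S_{A'A},\qquad g_A^S=\sum_{A'\sim A}\phi^S_{AA'}.
$$

Summing over $S$ gives

$$
g_A=\sum_{A'\sim A}\phi_{AA'},\qquad \phi_{AA'}=-\phi_{A'A}. \tag{11}
$$

Only sets $S\subseteq O(A)\cap O(A')$ contribute to $\phi_{AA'}$. Thus $\phi_{AA'}$ depends only on the outcomes that survive masking.

**Step 3: recovering the predictions.** Consider a swap $\{A,A'\}$ of clusters $i<k$. Let $j$ be the first period in which their treatments differ, and name the two assignments so that $i$ is treated in period $j$ under $A$. Set

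$$
\widehat m^{ik}_{ij}(0)=\widehat m^{ik}_{ij}(1)=-\frac{I_j(I-I_j)}{I\omega_{ij}}\,\phi_{AA'},
$$

and set all other predictions for these masked data to zero. These predictions are functions of the masked data. The pair's contribution to (10) is $\phi_{AA'}$ under $A$ and $-\phi_{AA'}$ under $A'$. By (11), $\widehat\tau=\delta$. ∎

**Proof of Corollary 1.** An unbiased estimator minimizes the quadratic risk exactly when its error is orthogonal to every unbiased estimator of zero. By (11), those estimators are spanned by ones equal to $\phi$ at $A$, to $-\phi$ at some $A'\sim A$, and to zero elsewhere. Here $\phi$ is any function of $y_{O(A)\cap O(A')}$. Orthogonality to such an estimator means $\mathbb E_\Pi\{(\delta_A-\delta_{A'})\phi\}=0$. Requiring this for every $\phi$ gives the stated condition. ∎

## Appendix B. Proof of Theorem 2

Under condition 2, each cell is revealed by an interval of sequences, so Appendix A applies unchanged.

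For the converse, we first show that a design violating condition 2 contains one of two patterns:

- (T) three sequences, each of which differs from the other two in some period;
- (Q) four sequences that show $00,01,11,10$ in some two periods.

Suppose neither pattern occurs. Choose sequences $a^\circ,a^*$ at maximal Hamming distance. Exchange treatment labels within periods so that $a^\circ$ is identically zero, and let $H$ be the support of $a^*$.

Suppose some sequence $a$ has a one outside $H$. Its distances from $a^\circ$ and from $a^*$ are at most $|H|$, so it has both a zero and a one inside $H$. These three periods single out $a$, $a^*$ and $a^\circ$, respectively, which gives (T). Hence every sequence is supported in $H$.

Any two periods in $H$ show $00$ at $a^\circ$ and $11$ at $a^*$. Since (Q) is absent, their sets of treated sequences are nested. This proves condition 2.

Now suppose (T) or (Q) occurs, and put $q=3$ or $q=4$, respectively. There are sequences $a_1,\dots,a_q$, indexed cyclically, and pairs $(j_l,z_l)$ with the following property: among these sequences, exactly $a_l$ and $a_{l+1}$ receive condition $z_l$ in period $j_l$.

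Let $A$ place cluster $l$ on $a_l$ for $l\le q$. Let $A'$ place it on $a_{l+1}$ and agree with $A$ on all other clusters. Let $S$ consist of the cells $(l,j_l,z_l)$ for $l\le q$, together with all revealed cells of the other clusters.

Revealing $S$ fixes the sequences of the other clusters. The first $q$ clusters must then occupy $a_1,\dots,a_q$, with cluster $l$ on $a_l$ or $a_{l+1}$. This can be done in only two ways, so $\Omega_S=\{A,A'\}$.

Put $f(y)=\prod_{c\in S}\mathbb I(y_c\ne y_c^\circ)$. Define $g_A=f$, $g_{A'}=-f$, and $g=0$ at all other assignments. Then $\widehat\tau^{\rm HT}+g$ is unbiased.

If it had the form (10), $g_A$ would be a sum of functions of $y_{O(A)\cap O(B)}$ over $B\sim A$. No such $B$ lies in $\Omega_S$, because $A'$ moves at least three clusters. Each summand would therefore omit a cell of $S$, giving $g_A^S=0$. But $g_A^S=f\ne0$, a contradiction. ∎

## Appendix C. Proof of Theorem 3 and Corollary 2

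**Reduction to linear estimators.** We use the information inequality in the manner of Hodges and Lehmann (1951). Let $\delta$ be unbiased with $R(\delta)<\infty$. Since $\Omega$ is finite, each $\delta_A(X\beta+\varepsilon)$ is square integrable. For any table $x$, define

$$
F_A(x)=\mathbb E\,\delta_A(x+\varepsilon)=\mathbb E\left[\delta_A(\varepsilon)\exp\left(x^\top W_A\varepsilon-\tfrac12x^\top W_Ax\right)\right].
$$

By Cauchy–Schwarz, $F_A$ is finite and may be differentiated under the expectation. Its gradient at $X\beta$ is

$$
\gamma_A(\beta)=\mathbb E\{\delta_A(X\beta+\varepsilon)W_A\varepsilon\},
$$

which is supported on $O(A)$. Unbiasedness gives $\mathbb E_AF_A(x)=w^\top x$ for every $x$, so $\mathbb E_A\gamma_A(\beta)=w$.

Put $B_A(\beta)=F_A(X\beta)-w^\top X\beta$. Unbiasedness makes $\delta-\tau_\omega$ orthogonal to $w^\top\varepsilon$. Also, $\gamma_A(\beta)^\top\varepsilon$ is the projection of $\delta_A$ on linear functions of the revealed errors. Therefore

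$$
\mathbb E(\delta-\tau_\omega)^2+w^\top\Sigma w=\mathbb E(\delta-w^\top X\beta)^2\ge\mathbb E_A\{B_A(\beta)^2+\gamma_A(\beta)^\top\Sigma\gamma_A(\beta)\}.
$$

In particular, $B_A$ and $\gamma_A$ are bounded functions of $\beta$.

Now average over $\beta\sim\mathcal N(0,t^2\,\mathrm{Id})$. Since $\nabla B_A=X^\top\gamma_A-X^\top w$, Gaussian integration by parts gives

$$
X^\top\mathbb E_\beta\gamma_A(\beta)-X^\top w=t^{-2}\,\mathbb E_\beta\{\beta B_A(\beta)\}=O(t^{-1}).
$$

Along a subsequence $t\to\infty$, the averaged gradients converge to vectors $\gamma_A$ supported on $O(A)$. By convexity, these limits satisfy

$$
X^\top\gamma_A=X^\top w,\qquad \mathbb E_A\gamma_A=w,\qquad \mathbb E_A(\gamma_A^\top\Sigma\gamma_A)-w^\top\Sigma w\le R(\delta). \tag{12}
$$

**Solvability and the lower bound.** Put $\gamma_A^0=W_AXM_A^{-1}X^\top w$ and $\eta_A=\gamma_A-\gamma_A^0$. Then $X^\top\eta_A=0$ and $W_A\Sigma\eta_A=\eta_A$, so $P_A\Sigma\eta_A=\eta_A$.

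Hence $b=\mathbb E_A\eta_A$ lies in the sum of the ranges of the $P_A$. These matrices are positive semidefinite, so that sum is the range of $\overline P$. This proves the first assertion.

Let $\overline P\lambda=b$. Using $P_A\Sigma P_A=P_A$, we obtain

$$
0\le\mathbb E_A\{(\eta_A-P_A\lambda)^\top\Sigma(\eta_A-P_A\lambda)\}=\mathbb E_A(\eta_A^\top\Sigma\eta_A)-\lambda^\top\overline P\lambda.
$$

Moreover, $\gamma_A^{0\top}\Sigma\eta_A=0$ and $\gamma_A^{0\top}\Sigma\gamma_A^0=w^\top XM_A^{-1}X^\top w$. Together with (12), these facts give $R(\delta)\ge R^*$.

**Attainment.** Estimator (5) has weights $\gamma_A^*=\gamma_A^0+P_A\lambda$. Their average is $w-b+\overline P\lambda=w$, so the estimator is unbiased. Since $X^\top\gamma_A^*=X^\top w$, its error is $(\gamma_A^*-w)^\top\varepsilon$. The mean square of this error is $\mathbb E_A(\gamma_A^{*\top}\Sigma\gamma_A^*)-w^\top\Sigma w$, which is (6). ∎

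**Proof of Corollary 2.** The equation is solvable exactly when $b$ is orthogonal to $\ker\overline P$. This kernel consists of the tables whose revealed part fits the mean model exactly under every assignment.

If $(j,z)$ is revealed for at least two clusters, then any two clusters reveal it together under some assignment. A kernel table is therefore constant across clusters at $(j,z)$. If $(j,z)$ is revealed for only one cluster, its entries are unrestricted. This happens only for $(2,1)$ when $n_2=1$, and for $(J-1,0)$ when $n_J=1$.

Write $\overline\omega_j=I^{-1}\sum_i\omega_{ij}$. For a kernel table, $\widehat\beta$ reproduces the revealed values, so

$$
b^\top y=\mathbb I(n_2=1)\sum_i(\omega_{i2}-\overline\omega_2)\overline Y_{i2}(1)-\mathbb I(n_J=1)\sum_i(\omega_{i,J-1}-\overline\omega_{J-1})\overline Y_{i,J-1}(0).
$$

This vanishes on the whole kernel exactly under the stated conditions.

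With a common covariance, $M_A=M$ for every $A$. The diagonal blocks of $\overline P$ equal $G/I$. Its off-diagonal blocks are all equal, and each block row sums to zero. Thus

$$
\overline P=(I-1)^{-1}(\mathrm{Id}-\mathbf 1\mathbf 1^\top/I)\otimes G.
$$

When $n_2,n_J\ge2$, the kernel contains only tables that are constant across clusters, so $G$ is nonsingular. Finally, $b_i=w_i-\overline w$, so $\lambda_i=(I-1)G^{-1}(w_i-\overline w)$ solves the equation and gives (7). ∎

## Appendix D. Proof of Theorem 4

We use a consequence of Hoeffding's (1951) variance formula. For a uniform random permutation $\pi$ and fixed numbers $x_{ik}$,

$$
\operatorname{Var}\Big(\sum_ix_{i\pi(i)}\Big)\le(I-1)^{-1}\sum_{i,k}x_{ik}^2. \tag{13}
$$

**Information matrices.** Let $W_i(a)$ be $\Sigma_i^{-1}$ placed on the coordinates that sequence $a$ reveals, and put $\overline W_i=\mathbb E_AW_i(A_i)$. Reparametrize the means as $\beta_{jz}=\mu_j+(z-e_j)\tau_j$, with $\tau_j$ present only in rollout periods.

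Since $\mathbb E_A(Z_{ij}-e_j)=0$, the quadratic form $\overline W_i$ becomes block diagonal, with blocks $\Sigma_i^{-1}$ and $Q_i$. Also $w_i^\top\beta=\sum_j\omega_{ij}\tau_j$. Consequently,

$$
U=\sum_iw_i^\top\overline W_i^{-1}w_i,\qquad L=w_+^\top\Big(\sum_i\overline W_i\Big)^{-1}w_+,
$$

and both are of exact order $I^{-1}$.

The eigenvalues of $M_A=\sum_iW_i(A_i)$ are of exact order $I$, uniformly in $A$. By (13), $\mathbb E_A\|M_A-\sum_i\overline W_i\|^2=O(I)$. Hence $R^{\rm mix}=L+O(I^{-3/2})$.

**Lower bound on $R^*$.** Put $h_i(a)=W_i(a)\overline W_i^{-1}w_i$. These vectors are $O(I^{-1})$ and satisfy $\mathbb E_Ah_i(A_i)=w_i$.

Let $V_i$ be the covariance of $y_i$, and let $\gamma^*_{A,i}$ be the block of $\gamma_A^*$ for cluster $i$. This block has mean $w_i$ and is supported on revealed coordinates. Expanding the square gives

$$
0\le\mathbb E_A\left[\{\gamma^*_{A,i}-h_i(A_i)\}^\top V_i\{\gamma^*_{A,i}-h_i(A_i)\}\right]=\mathbb E_A(\gamma_{A,i}^{*\top}V_i\gamma^*_{A,i})-w_i^\top\overline W_i^{-1}w_i.
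$$

Under (8), $w^\top\Sigma w=0$. Summing over clusters therefore yields $R^*\ge U$.

**Upper bound on $R^*$.** Define

$$
\Delta_{ik}=h_i(A_i)+h_k(A_k)-h_i(A_k)-h_k(A_i).
$$

Since $\sum_kh_i(A_k)=Iw_i$, we have

$$
d:=\sum_ih_i(A_i)-w_+=I^{-1}\sum_{i<k}\Delta_{ik}.
$$

Let $\widetilde\beta$ contain the unweighted arm-period averages, and let $\widetilde\beta^{ik}$ contain the same averages without clusters $i$ and $k$. Both are defined for large $I$. Consider

$$
\widetilde\tau=\sum_ih_i(A_i)^\top y_i-I^{-1}\sum_{i<k}\Delta_{ik}^\top\widetilde\beta^{ik}. \tag{14}
$$

The first sum is unbiased. Each term of the second changes sign under its swap, so $\widetilde\tau$ is unbiased. Under (8),

$$
\widetilde\tau-\tau_\omega=\sum_ih_i(A_i)^\top(y_i-\beta)-d^\top(\widetilde\beta-\beta)-I^{-1}\sum_{i<k}\Delta_{ik}^\top(\widetilde\beta^{ik}-\widetilde\beta).
$$

We bound the three terms, none of whose distributions depends on $\beta$.

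- The first has mean square $U$.
- By (13), $\mathbb E_A\|d\|^2=O(I^{-1})$. Given $A$, the mean square of $\widetilde\beta-\beta$ is $O(I^{-1})$. The second term thus has $L^2$ norm $O(I^{-1})$.
- We have $\|\Delta_{ik}\|=O(I^{-1})$, and $\widetilde\beta^{ik}-\widetilde\beta$ has $L^2$ norm $O(I^{-1})$. By the triangle inequality, the third term has $L^2$ norm $O(I^{-1})$.

Theorem 3 now gives $R^*\le R(\widetilde\tau)=U+O(I^{-3/2})$. This proves the expansion of $R^*/R^{\rm mix}$.

**A bound on $U/L$.** We use the classical Kantorovich argument. Suppose there are positive definite matrices $Q_i^0$, a vector $v$ and a number $m>0$ with

$$
\omega_i=Q_i^0v,\qquad mQ_i^0\preceq Q_i\preceq Q_i^0.
$$

The inequality $m/x+x\le1+m$ holds on $[m,1]$. Apply it to $(Q_i^0)^{-1/2}Q_i(Q_i^0)^{-1/2}$, evaluate the quadratic form at $(Q_i^0)^{1/2}v$, and sum over $i$. With $K=v^\top(\sum_iQ_i)v$, this gives

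$$
mU+K\le(1+m)\,v^\top\omega_+.
$$

Cauchy–Schwarz gives $(v^\top\omega_+)^2\le KL$. Hence $4mUK\le(mU+K)^2\le(1+m)^2KL$, so

$$
U/L\le(1+m)^2/(4m). \tag{15}
$$

**Part (a).** Let $D=\operatorname{diag}\{e_j(1-e_j)\}$ on the rollout periods. In a balanced design, $e_j=(j-1)/(J-1)$ and $C_{js}=e_{j\wedge s}(1-e_{j\vee s})\ge0$. Summing each row gives

$$
C\mathbf 1=\tfrac12(J-1)D\mathbf 1.
$$

Thus $\tfrac12(J-1)D-C$ is a weighted graph Laplacian, and $0\preceq C\preceq\tfrac12(J-1)D$. The corresponding calculation for a constant effect is familiar from Girling and Hemming (2016).

Let $\mathbf N_i$ be the diagonal matrix of rollout sizes of cluster $i$. Put $T_i=\sum_{j=1}^JN_{ij}$ and $\theta_i=T_i\sigma_\alpha^2/(\sigma^2+T_i\sigma_\alpha^2)\in[0,1)$. Inverting $\Sigma_i$ gives

$$
Q_i=\sigma^{-2}\{\mathbf N_iD-(\theta_i/T_i)\mathbf N_iC\mathbf N_i\}.
$$

Since $N_{ij}/T_i\le\rho/J$, inequality (15) applies with

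$$
Q_i^0=\sigma^{-2}\mathbf N_iD,\qquad v_j=\frac{\sigma^2u_j}{e_j(1-e_j)},\qquad m=1-\frac{\rho(J-1)}{2J}.
$$

Taking $\rho=1$ gives (9).

For sharpness, take $N_{ij}=N_i$ and $u_j\propto e_j(1-e_j)$, and put $\kappa=(J-1)/(2J)$. Then $Q_i\mathbf 1=\sigma^{-2}N_i(1-\kappa\theta_i)D\mathbf 1$. With $p_i=N_i/\sum_lN_l$,

$$
\frac UL=\Big\{\sum_i\frac{p_i}{1-\kappa\theta_i}\Big\}\Big\{\sum_ip_i(1-\kappa\theta_i)\Big\}. \tag{16}
$$

Place half of the individuals in clusters of size $1$ and half in clusters of size $N$, and set $\sigma_\alpha^2/\sigma^2=N^{-1/2}$. As $N\to\infty$, the two values of $\theta_i$ tend to $0$ and $1$. Then (16) tends to $(2-\kappa)^2/\{4(1-\kappa)\}$, which is the bound in (9).

For these weights, $L=\{\mathbf 1^\top(\sum_iQ_i)\mathbf 1\}^{-1}$, the large-sample variance of the constant-effect estimator. For the individual-average effect in a parallel-arm trial, $Q_i$ is proportional to $\Sigma_i^{-1}$, and (16) holds with $\kappa=1$. These facts give the comparisons stated in Section 5.

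**Part (b).** Define $Q^0$ from $\Sigma_0$ as $Q_i$ is defined from $\Sigma_i$. The Schur product theorem gives $r^{-1}Q^0\preceq Q_i\preceq Q^0$. All the $\omega_i$ are equal, so (15) applies with $m=1/r$ and $v=(Q^0)^{-1}\omega_1$. ∎

**Proof of Remark 3.** Suppose $\Sigma_i=\Sigma_i(\vartheta)$ is Lipschitz in $\vartheta$, uniformly in $i$, on a compact set where the eigenvalue bounds hold. Suppose also that $\vartheta$ has a consistent estimator with values in that set, and that each $n_a$ is even.

Split every sequence at random into two halves. Apply (14) to each half's share of $\tau_\omega$, using the estimate $\widehat\vartheta$ from the other half, and add the two results. Given the split and the other half's data, each half is a completely randomized SW-CRT with fixed working covariances. The sum is therefore exactly unbiased.

The $O(I^{-1})$ remainder bounds for (14) hold uniformly in $\widehat\vartheta$. In each half, the leading term differs from its value at the true $\vartheta$ by a quantity with conditional mean square $O(\|\widehat\vartheta-\vartheta\|^2/I)$. By bounded convergence, its expectation is $o(I^{-1})$. The total mean squared error is thus $U+o(I^{-1})$. ∎
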